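# Certifying Depth Sufficiency in Residual Neural Networks: Global Optimality up to the Interpolation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

If no inserted block improves a residual network to first order, how much larger must a network be to do better? We answer this for tanh, SiLU and GELU networks with bounded weights and small squared training error. For almost every checkpoint, first-order saturation implies global optimality among all residual networks, of any depth, with fewer parameters than the sample has generic points. More generally, the best loss reduction in this class is comparable to the squared first-order score. We then construct samples of every large size $M$ on which the optimal loss is exactly constant and positive from two blocks up to about $M$ parameters, and is zero by about $3M$ parameters. The first-order criterion therefore extends to a global one up to the interpolation threshold, and fails a constant factor beyond it.

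## 1 Introduction

Liu et al. (2026) call a residual network *first-order depth-saturated* when no zero-output block can lower its loss by a small gradient step. They prove that this happens exactly when the conditional activation gradient is orthogonal to every residual tangent space. Their theorem concerns infinitesimal changes to a frozen network. Someone deciding whether to build a deeper model needs to know what happens when many blocks are added and all weights are retrained.

For networks with one hidden layer and squared loss, the two questions agree. If one more neuron cannot help, then by linearity no number of neurons can. This suggests that the optimal loss of a deep network also falls with every added block, or at least every few blocks, until it reaches zero.

We show that this is false. Suppose the lower part of a network sends two inputs to the same critical point of the upper part. The network then has two critical points with equal values. We prove that the equality persists in all nearby residual networks with bounded weights, including much deeper ones with unrelated architectures. The predictions at the two inputs can therefore be separated only at second order. When the training error is small, separating them costs more on the rest of the sample than it gains.

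We make three contributions. First, we upgrade first-order saturation to a certificate of global optimality, valid until the parameter count reaches the number of generic samples (Theorem 1). Second, we construct exact plateaus of the optimal loss which show that this range is optimal within a factor of three, in every dimension (Theorem 2). Third, we prove that no plateau outlasts $M$ added neurons, and that long plateaus disappear if the weights are unbounded or the inputs have a density (Proposition 1).

## 2 Related Work

Dereich, Jentzen, and Kassing (2023) and Jentzen and Riekert (2024) give conditions under which one more neuron strictly lowers the risk of a shallow network. The former also give a counterexample for a nondifferentiable loss. Verbockhaven et al. (2024) use one-neuron improvement to justify greedy growth. Our plateaus occur for the squared loss and have unbounded length.

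Embedding a network in a wider one produces critical points and sometimes local minima (Fukumizu and Amari 2000; Petzka and Sminchisescu 2018). For residual networks, Shamir (2018) and Yun, Sra, and Jadbabaie (2019) compare critical points with linear predictors. Bartlett, Evans, and Long (2018) prove global optimality in function space for near-identity blocks, which cannot merge inputs. Ribot, Alexandr, and Seigal (2026) study normal cones at subnetworks and show that they vanish in a scalar-output case. Proposition 1(3) is an argument of that kind. Theorem 1 identifies the residuals for which, on a finite sample, the subnetwork remains a global minimizer.

Our tools have known antecedents. Independence of deep tanh neurons goes back to Fefferman (1994) and Vlačić and Bölcskei (2021). We prove the form we need by the methods of Ax (1971) and Rosenlicht (1976). Our sampling lemma uses the dimension count of Sontag (2002) and Amir et al. (2023). Grohs and Trödler (2026) prove stable sampling on compact sets of regular tanh parameters. We need a version with one function fixed that also covers singular parameters, because every zero-output insertion is singular. That compositions have repeated critical values is classical in polynomial decomposition (Ritt 1922).

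The closest work is Liu et al. (2026), which builds on the sufficient condition of Cheng et al. (2026). Its joint-insertion corollary shows that several blocks offer no first-order direction unless one of them does. We determine, up to a constant factor, how many blocks can be added before any improvement is possible.

## 3 Problem Setup, Assumptions, and Notation

### 3.1 Problem Setup

Fix $N\ge1$ and $B\ge5$. Let $\sigma(t)$ be $\tanh t$, the SiLU $t/(1+e^{-t})$, or the GELU $t\Phi(t)$, where $\Phi$ is the Gaussian distribution function. A *block* of width $r$ is a map of $\mathbb R^N$ of the form
$$T(z)=z+\sum_{j=1}^r v_j\,\sigma(u_j\cdot z+b_j).$$
A *network* is $f(x)=a\cdot(T_L\circ\dots\circ T_1)(x)+a_0$. Its *size* is its total number of neurons. A network of size $n$ has
$$P(n)=(2N+1)n+N+1$$
parameters. Let $\mathcal F_n$ consist of all networks of size at most $n$, with any depth and any block widths, whose parameters other than $a_0$ lie in $[-B,B]$.

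A sample $S=\{(x_i,y_i)\}_{i=1}^M$ always has distinct inputs. Put
$$\mathcal L_S(g)=\frac1M\sum_i(g(x_i)-y_i)^2,\qquad R_n=\min_{g\in\mathcal F_n}\mathcal L_S(g).$$
The minimum exists because the loss is coercive in $a_0$. The *interpolation threshold* is the size at which $P(n)$ reaches $M$.

At location $l\in\{0,\dots,L\}$, split the checkpoint as $f=G_l\circ F_l$, where $F_l=T_l\circ\dots\circ T_1$. We call $F_l(x)$ the *state* of $x$ at $l$.

### 3.2 Assumptions

Write $\sigma(t)=\lambda t+\tilde\sigma(t)$, with $\lambda=0$ for tanh and $\lambda=1/2$ otherwise. Then $\tilde\sigma$ is odd or even. The *pre-activation* of neuron $j$ in block $l$ is the function $u_j\cdot F_{l-1}(x)+b_j$.

**Assumption 1 (Regular checkpoint).** The network $f$ has $L\ge1$ blocks, each of width at least $2N-1$, and satisfies the following.

- (a) Its pre-activations are nonconstant and pairwise distinct up to sign. Within a block, any $N$ of the $u_j$ are linearly independent.
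- (b) The matrices $A_l=I+\lambda\sum_jv_ju_j^\top$, summed over block $l$, are invertible. Also $a^\top A_L\cdots A_{l+1}v_j\ne0$ for each neuron $j$ of block $l$.
- (c) All critical points of every $G_l$ are nondegenerate.
- (d) $T_{l+1}$ never sends two distinct critical points of $G_l$ to the same noncritical point of $G_{l+1}$.

For any such architecture, (a)–(d) hold for almost all weights (Lemma 4). Competing networks need not satisfy any of them.

### 3.3 Notation

Let $\langle\cdot,\cdot\rangle_S$ and $\|\cdot\|_S$ denote the empirical inner product and norm. The residuals are $\rho_i=y_i-f(x_i)$, and the activation gradients are $q_{l,i}=-2\rho_i\nabla G_l(F_l(x_i))$. Let $m_{l,i}$ be the average of $q_{l,j}$ over all $j$ with $F_l(x_j)=F_l(x_i)$. The *first-order score* is
$$\mathcal V=\max_{0\le l\le L}\|m_l\|_S .$$
This is the depth-wide growth value of Liu et al. for the empirical distribution, under their realizability condition. It vanishes exactly when $f$ is saturated under every growth protocol at these locations. By Lemma 1, one random neuron per location detects $\mathcal V>0$ almost surely.

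Two inputs are *tied* if at some location $l$ they have the same state and this state is a critical point of $G_l$. Being tied is an equivalence relation on the critical points of $f$.

## 4 Global Residual Depth Saturation

### 4.1 Main Theorem: A Global Certificate

**Theorem 1 (Saturation is global below the interpolation threshold).** Let $f\in\mathcal F_{n-1}$ satisfy Assumption 1. For almost every choice of $x_1,\dots,x_{P(n)+1}$, and for any finite set of further inputs, there are $\varepsilon_0,c,C>0$ such that
$$c\,\mathcal V^2\;\le\;\mathcal L_S(f)-R_n\;\le\;C\,\mathcal V^2 \tag{1}$$
for all labels with $\mathcal L_S(f)\le\varepsilon_0^2$. For these labels, the following are equivalent:

1. $\mathcal V=0$.
2. The residual vanishes at every noncritical input and sums to zero over every tie class.
3. $f$ minimizes $\mathcal L_S$ over $\mathcal F_n$.
4. $f$ is the only function on $\mathbb R^N$ that minimizes $\mathcal L_S$ over $\mathcal F_n$.

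Given $f$ and the inputs, only $\varepsilon_0$ depends on $n$ and $B$. If no two inputs are tied, then $\mathcal V^2$ is comparable to the whole loss and the upper bound is elementary. The substance of the theorem is the remaining case, which covers every way a regular checkpoint can be saturated at positive loss.

### 4.2 Exact Plateaus and Optimality of the Threshold

**Theorem 2 (A plateau that reaches the threshold).** Consider networks with two blocks of width $2N-1$. There is a nonempty open set of weights such that almost every network $f$ in it has two inputs $x_+,x_-$ with the following property. Let $M\ge P(4N-1)+3$, and put
$$n_-=\Big\lfloor\frac{M-N-4}{2N+1}\Big\rfloor,\qquad n_+=4N+\Big\lceil\frac{M-2}{N}\Big\rceil .$$
For almost every $x_1,\dots,x_{M-2}$ and all sufficiently small $\varepsilon>0$, the sample
$$S=\{(x_i,f(x_i))\}_{i\le M-2}\cup\{(x_+,f(x_+)+\varepsilon),\ (x_-,f(x_-)-\varepsilon)\}$$
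satisfies:

1. $\mathcal V=0$, and every $q_{l,i}$ vanishes at the inputs of both blocks.
2. $R_n=2\varepsilon^2/M$ for all $4N-2\le n\le n_-$, with $f$ as the unique minimizer.
3. $R_{n_+}=0$. Zero loss is attained by shifting $a_0$ and inserting $n_+-(4N-2)$ neurons before the first block, grouped into blocks in any prescribed way.

For example, take $N=1$ and blocks of width one. The globally optimal loss has the same positive value at every depth from $2$ to $\lfloor(M-5)/3\rfloor$, and it is zero at depth $M+2$.

Since $P(n_+)=(2+1/N)M+O(N^2)$, the count $P(n)+1$ in Theorem 1 cannot be replaced by $\kappa P(n)$ for any $\kappa<N/(2N+1)$. In particular, $\kappa<1/3$ is impossible in every dimension.

**Remark 1 (Stopping rules).** Compare the uniform distribution on $S$ with the one in which the offsets $\pm\varepsilon$ at $x_\pm$ have fair random signs. The two have the same conditional activation gradients and the same activation-gradient norms. They also have the same optimal risk and optimal predictor at every size from $4N-2$ to $n_-$. Under the second, $f$ is Bayes optimal. Under the first, depth removes all of its loss. No rule based on these quantities can tell whether two blocks suffice, even if it has a global optimizer.

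### 4.3 Limits on Plateaus

**Proposition 1.** The following hold without Assumption 1.

1. On every sample, $R_n>0$ implies $R_{n+M}<R_n$.
2. If weights are unrestricted, every network of size $n$ with positive training loss is beaten by one of size at most $n+3$.
3. If the input has a compactly supported density and $\mathbb Ey^2<\infty$, the minimal population risk over $\mathcal F_n$ decreases strictly in $n$ until it equals the Bayes risk.

Together, Theorem 2 and item 1 show that for fixed $N$ the longest plateau on $M$ samples has length $\Theta(M)$. Item 1 may widen an existing block.

## 5 Conclusion

At a regular checkpoint with small error, first-order saturation rules out improvement by any bounded-weight residual network below the interpolation threshold. A constant factor beyond that threshold, the entire loss can be removable.

The results concern networks whose stream width equals their input dimension. The constant $\varepsilon_0$ comes from compactness, and we give no numerical estimate for it. Exact plateaus at regular checkpoints need tied inputs, so they are a worst-case phenomenon. The best constant in the threshold remains open.

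## References

- Amir, T.; Gortler, S.; Avni, I.; Ravina, R.; Dym, N. 2023. Neural injective functions for multisets, measures and graphs via a finite witness theorem. *NeurIPS*.
- Ax, J. 1971. On Schanuel's conjectures. *Ann. of Math.* 93.
- Bartlett, P.; Evans, S.; Long, P. 2018. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012.
- Bierstone, E.; Milman, P. 1988. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.
- Cheng, D.; et al. 2026. A qualitative test-risk mechanism for scaling behavior in normalized residual networks. arXiv:2605.08297.
- Dereich, S.; Jentzen, A.; Kassing, S. 2023. On the existence of minimizers in shallow residual ReLU neural network optimization landscapes. arXiv:2302.14690.
- Fefferman, C. 1994. Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10.
- Fukumizu, K.; Amari, S. 2000. Local minima and plateaus in hierarchical structures of multilayer perceptrons. *Neural Networks* 13.
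- Grohs, P.; Trödler, M. 2026. Full rank and stable sampling of tanh networks. arXiv:2611.25867.
- Jentzen, A.; Riekert, A. 2024. Non-convergence to global minimizers for Adam and stochastic gradient descent optimization and constructions of local minimizers in the training of artificial neural networks. arXiv:2402.05155.
- Leshno, M.; Lin, V.; Pinkus, A.; Schocken, S. 1993. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. *Neural Networks* 6.
- Liu, Z.; Zhang, J.; Zhang, Y.; Tan, G.; Gao, X.; Liu, F.; Cheng, D. 2026. Quantifying depth sufficiency in residual neural networks: a first-order criterion. arXiv:2608.14664.
- Petzka, H.; Sminchisescu, C. 2018. Non-attracting regions of local minima in deep and wide neural networks. arXiv:1812.06486.
- Ribot, A.; Alexandr, Y.; Seigal, A. 2026. Do neural models prefer their submodels? arXiv:2610.28439.
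- Ritt, J. F. 1922. Prime and composite polynomials. *Trans. AMS* 23.
- Rosenlicht, M. 1976. On Liouville's theory of elementary functions. *Pacific J. Math.* 65.
- Shamir, O. 2018. Are ResNets provably better than linear predictors? *NeurIPS*.
- Sontag, E. 2002. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12.
- Verbockhaven, M.; et al. 2024. Growing tiny networks: spotting expressivity bottlenecks and fixing them optimally. arXiv:2405.19816.
- Vlačić, V.; Bölcskei, H. 2021. Affine symmetries and neural network identifiability. *Adv. Math.* 376.
- Yun, C.; Sra, S.; Jadbabaie, A. 2019. Are deep ResNets provably better than linear predictors? *NeurIPS*.

## Appendix A: Preliminary Lemmas

We repeatedly use that the zero set of a nonzero real analytic function is null. The first lemma is standard (cf. Leshno et al. 1993).

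**Lemma 1 (Neurons separate measures).** If $\nu\ne0$ is a compactly supported finite signed measure on $\mathbb R^N$, then $\int\sigma(u\cdot x+b)\,d\nu\ne0$ for almost every $(u,b)$. Consequently, on any $k$ distinct points, some $k$ neurons with $(u,b)\in[-1,1]^{N+1}$ span all functions.

*Proof.* The integral is analytic in $(u,b)$. If it vanishes identically, differentiating at $u=0$ gives $\sigma^{(|\alpha|)}(b)\int x^\alpha d\nu=0$ for all $\alpha$ and $b$. Since $\sigma$ is not a polynomial, all moments vanish and $\nu=0$. The last claim follows by duality. ∎

**Lemma 2 (Independence).** Let $p_1,\dots,p_k$ be nonconstant functions on $\mathbb R^N$, pairwise distinct up to sign. Suppose each $p_j$ is an affine function plus a real linear combination of $\tilde\sigma(p_1),\dots,\tilde\sigma(p_{j-1})$. Then no nontrivial linear combination of the $\tilde\sigma(p_j)$ is affine.

*Proof.* Restriction to a generic line preserves the hypotheses, so assume $N=1$.

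*Tanh and SiLU.* Here $\tilde\sigma(p)=\mu\,(e^{\gamma p}-1)/(e^{\gamma p}+1)$, with $(\gamma,\mu)=(2,1)$ or $(1,p/2)$. We use the following theorem of Ax (1971). If analytic germs $h_1,\dots,h_d$ in one variable are $\mathbb Q$-linearly independent modulo constants, then $\mathbb C(h_1,\dots,h_d,e^{h_1},\dots,e^{h_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.

Suppose $\sum_{j\in J}c_j\tilde\sigma(p_j)$ is affine, with $J\ne\emptyset$ and all $c_j\neq0$. Put $\Lambda_s=\mathbb R+\operatorname{span}_{\mathbb Q}(p_1,\dots,p_s)$, and take the least $s$ such that $p_j\in\Lambda_s$ for all $j\in J$. Then $p_s\notin\Lambda_{s-1}$. Let $K$ be the field generated over $\mathbb C$ by $x$ and all $e^p$ with $p\in\Lambda_{s-1}$. By induction it contains $p_1,\dots,p_s$. Its transcendence degree is at most $1+\dim_{\mathbb Q}(\Lambda_{s-1}/\mathbb R)$. Ax's theorem, applied to a basis of $\Lambda_s/\mathbb R$, shows that $e^{p_s}$ is transcendental over $K$.

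After changing signs of the $p_j$, choose $t$ to be a root of $e^{\gamma p_s}$ such that $e^{\gamma p_j}=\beta_jt^{k_j}$ for $j\in J$. Here $\log\beta_j\in\Lambda_{s-1}$, and the $k_j$ are nonnegative integers, not all zero. Our relation is an identity of rational functions in $K(t)$.

Take $j$ with $k_j$ maximal. Its term has a pole at $t=e^{\mathrm i\pi/k_j}\beta_j^{-1/k_j}\in K$. Term $j'$ has the same pole only if
$$\beta_{j'}\,\beta_j^{-k_{j'}/k_j}\,e^{\mathrm i\pi k_{j'}/k_j}=-1.$$
The $\beta$'s are positive functions, so this forces $k_{j'}=k_j$ and $\beta_{j'}=\beta_j$, hence $j'=j$. The pole cannot cancel, a contradiction.

*GELU.* Put $E_j=\Phi'(p_j)$ and $I_j=\Phi(p_j)-\frac12$. Then $\tilde\sigma(p_j)=p_jI_j$ and $p_j\in\mathbb R[x,I_1,\dots,I_{j-1}]$. It suffices to prove that $x,I_1,\dots,I_k$ are algebraically independent, because the last term of a relation is the only one involving its $I_j$.

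The field $K=\mathbb R(x,E_1,\dots,E_k,I_1,\dots,I_k)$ is closed under differentiation. We work with its Kähler differentials over $\mathbb R$. Elements of $K$ are algebraically independent exactly when their differentials are $K$-linearly independent. The formula $\mathcal D(g\,dh)=g'\,dh+g\,d(h')$ defines an operator on differentials (Rosenlicht 1976). Forms killed by $\mathcal D$ that are dependent over $K$ are dependent over $\mathbb R$: apply $\mathcal D$ to a shortest relation with one coefficient equal to $1$.

Define
$$\omega_j=dE_j/E_j+p_j\,dp_j,\qquad \eta_j=dI_j-E_j\,dp_j-I_j\omega_j .$$
From $E_j'=-p_jp_j'E_j$ and $I_j'=E_jp_j'$ we get $\mathcal D\omega_j=\mathcal D\eta_j=0$. Direct expansion gives $d\omega_j=0$ and $d\eta_j=\omega_j\wedge\eta_j$.

Let $W$ be the real span of all the $\omega_j$. We claim that $\eta_1,\dots,\eta_s$ are independent over $\mathbb R$ modulo $W$, and hence over $K$ modulo $KW$. The claim implies that $x,I_1,\dots,I_s$ are algebraically independent. Indeed, the functional $g\,dh\mapsto gh'$ kills every $\omega_j$ and $\eta_j$ but not $dx$. So $dx,\eta_1,\dots,\eta_s$ are independent modulo $KW$, and modulo $KW$ they lie in the span of $dx,dI_1,\dots,dI_s$.

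Suppose the claim first fails at $s$, so that $\eta_s=\sum_{j<s}c_j\eta_j+\omega$ with $c_j\in\mathbb R$ and $\omega\in W$. Applying $d$ gives
$$\sum_{j<s}c_j(\omega_s-\omega_j)\wedge\eta_j+\omega_s\wedge\omega=0 .$$
By the claim for $s-1$, each $c_j(\omega_s-\omega_j)$ vanishes, and so does $\omega_s\wedge\omega$.

In the polynomial ring $\mathbb R[x,I_1,\dots,I_{s-1}]$, the element $h=(p_s-p_j)(p_s+p_j)/2$ is nonconstant. Thus $h$ and $e^{-h}=E_s/E_j$ are algebraically independent, and $\omega_s-\omega_j=e^{h}d(e^{-h})+dh\ne0$. Hence all $c_j=0$ and $\omega_s\wedge\eta_s=0$. But $\Phi$ is not elementary, by Liouville's theorem, so $p_s,E_s,I_s$ are algebraically independent. This gives $\omega_s\wedge\eta_s\ne0$, a contradiction. ∎

**Lemma 3 (Sampling at singular parameters).** Let $(\theta,x)\mapsto w_\theta(x)$ be real analytic on $\mathbb R^P\times\mathbb R^N$, and let $\Theta$ be a compact box. For almost every $(x_1,\dots,x_{P+1})$ and every closed ball $Q$, there is $C$ such that
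$$\|w_\theta\|_{C^1(Q)}\le C\max_i|w_\theta(x_i)|\qquad\text{for all }\theta\in\Theta .$$

*Proof.* By exhaustion, it suffices to fix $Q$ and treat tuples in its interior.

Fix $(\theta_0,x_0)\in\Theta\times Q$. The analytic germs at this point form a Noetherian local ring, with maximal ideal $\mathfrak m$. Let $J$ be the ideal generated by the functions $\theta\mapsto\partial^\alpha w_\theta(x_0)$. Finitely many of them generate it. Taylor's formula puts $w$ in $J+\mathfrak m^k$ for every $k$, so $w\in J$ by Krull's intersection theorem.

By compactness, we obtain functionals $\ell_1,\dots,\ell_s$, each a partial derivative at a point of $Q$, with the following property. Put $c_j(\theta)=\ell_j(w_\theta)$. Near every point of $\Theta\times Q$ there are analytic functions $h_j$ with
$$w_\theta(x)=\sum_jc_j(\theta)\,h_j(\theta,x).$$
If $c(\theta)=0$, then $w_\theta=0$ and there is nothing to prove.

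Let $Z$ be the closure of $Z_0=\{(\theta,c(\theta)/|c(\theta)|):\theta\in\Theta,\ c(\theta)\ne0\}$. For $\zeta=(\theta,\gamma)\in Z$, define locally $W_\zeta(x)=\sum_j\gamma_jh_j(\theta,x)$. On $Z_0$ this equals $w_\theta(x)/|c(\theta)|$, so the local definitions agree on $Z$ by continuity. Likewise $\ell_j(W_\zeta)=\gamma_j$. Thus every $W_\zeta$ is a nonzero analytic function on $Q$.

The closure of a bounded semianalytic set is semianalytic of the same dimension, and is a finite union of analytic manifolds (Bierstone and Milman 1988). Hence $Z$ is a finite union of manifolds $Y$ of dimension at most $P$. At any zero of $W_\zeta$, some derivative $\partial^\alpha W_\zeta$ vanishes and has nonzero gradient in $x$. Therefore
$$\{(\zeta,x_1,\dots,x_{P+1})\in Y\times(\operatorname{int}Q)^{P+1}:W_\zeta(x_i)=0\text{ for all }i\}$$
is covered by countably many submanifolds of codimension $P+1$. These have dimension less than $N(P+1)$, so their projections to the tuples are null.

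For every other tuple, $\max_i|W_\zeta(x_i)|$ has a positive minimum on the compact set $Z$, while $\|W_\zeta\|_{C^1(Q)}$ is bounded. Multiplying by $|c(\theta)|$ proves the lemma. ∎

**Lemma 4 (Regularity is generic).** Conditions (a)–(d) of Assumption 1 hold for almost all weights.

*Proof.* Conditions (a) and (b) follow from the nonvanishing of finitely many analytic functions of the weights. For the pre-activations $p_j$, use $\nabla p_j(0)$ and $p_i(0)\pm p_j(0)$. Setting all, or all but one, of the $v_j$ to zero shows that none of these functions vanishes identically.

For (c) and (d), use downward induction on $l$ and Fubini's theorem. The function $G_L$ has no critical points when $a\neq 0$. Fix $G=G_{l+1}$ with nondegenerate critical points. They form a closed countable set $Z$. Let $\beta$ be the weights of $T=T_{l+1}$.

Fix $\zeta\in Z$, and restrict to the open, full-measure set of $\beta$ with $\sigma(u_1\cdot\zeta+b_1)\ne0$. If $T(z)=\zeta$, some neuron is nonzero at $z$, since otherwise $z=\zeta$. Varying its $v_j$ shows that $(\beta,z)\mapsto T(z)$ is a submersion there. By parametric transversality, for almost every $\beta$ all points of $Z$ are regular values of $T$. The critical points of $G\circ T$ above $Z$ are then nondegenerate.

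Where $h=\nabla G(T(z))\neq0$, we have
$$\nabla(G\circ T)(z)=h+\sum_j\sigma'(u_j\cdot z+b_j)(v_j\cdot h)\,u_j .$$
At a zero, the coefficient of some $u_j$ is nonzero. Varying $u_j$ while keeping $u_j\cdot z+b_j$ fixed shows that this map of $(\beta,z)$ is a submersion. Transversality gives (c).

Pairs of distinct nondegenerate critical points of $G\circ T$ lie on countably many smooth local branches $\beta\mapsto(z_1,z_2)$. Let $\Delta(\beta)$ be the difference of the two critical values. Where (d) fails, $\Delta=0$ and
$$\nabla_{v_j}\Delta=\big(\sigma(u_j\cdot z_1+b_j)-\sigma(u_j\cdot z_2+b_j)\big)h,\qquad h\ne0 .$$
If all these gradients vanished, $T(z_1)=T(z_2)$ would give $z_1=z_2$. So (d) fails only on countably many hypersurfaces. ∎

## Appendix B: Tied Inputs

Throughout this appendix, $f$ satisfies Assumption 1.

**Lemma 5 (Saturated residuals).** For all labels, items 1 and 2 of Theorem 1 are equivalent.

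*Proof.* The condition $\mathcal V=0$ says that, at every location, the residuals of the inputs sharing a noncritical state sum to zero.

For a critical point $x$ of $f$, let $l(x)<L$ be the last location at which its state is critical. By the chain rule, its state is critical at all earlier locations. Two critical points are tied exactly when they have the same $l(x)$ and the same state there. So the critical inputs sharing a given noncritical state form a union of tie classes. This shows that item 2 implies item 1.

Conversely, let $\mathcal V=0$. Location $0$ shows that the residual vanishes at noncritical inputs. Suppose some tie class has nonzero sum, and choose one with $l=l(x)$ minimal. Its state at $l+1$ is noncritical. By (d), every other class with that state has a smaller value of $l(x)$, and so has zero sum. The total at this state is then nonzero, a contradiction. ∎

**Lemma 6 (Hidden states cannot be bypassed).** Let $g$ be any network computing the function $f$, and let $l<L$. At some location, the state of $g$ is an invertible affine image of $F_l$.

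*Proof.* List the nonconstant pre-activations of $f$ and then those of $g$, deleting repeats up to sign. By Lemma 2, the coordinates of $x$ and the functions $\tilde\sigma(p)$ from this list are independent modulo constants. We work in their span, modulo constants. Let $\mathcal S_t$ be spanned by the coordinates of the state of $g$ after block $t$. Then $\dim\mathcal S_t\le N$.

Let $p_1,\dots,p_r$ be the pre-activations of block $l+1$ of $f$. By (a) and (b), $f$ has a nonzero coefficient on each $\tilde\sigma(p_j)$. So some neuron of $g$ has pre-activation $\pm p_j$. Let $t_j$ be the last block of $g$ containing such a neuron. Then $p_j\in\mathcal S_{t_j-1}$.

Choose $i$ with $t_i$ minimal. Let $\pi$ be the coordinate projection onto the span of the linear functions and $\tilde\sigma(p_i)$. No block after $t_i$ computes $\tilde\sigma(p_i)$, so $\pi\mathcal S_t\subseteq\pi\mathcal S_{t_i}$ for $t\ge t_i$. Thus $\pi\mathcal S_{t_i}$ contains $\pi f$, which is not linear. It also contains
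$$\pi p_j=u_j^\top A_l\cdots A_1x$$
whenever $t_j>t_i$. Any $N$ of the functions $\pi p_1,\dots,\pi p_r$ are independent, so at most $N-1$ indices have $t_j>t_i$.

Since $r\ge2N-1$, at least $N$ indices have $t_j=t_i$. The corresponding $p_j$ span both $\mathcal S_{t_i-1}$ and the $N$-dimensional span of the coordinates of $F_l$. ∎

**Lemma 7 (Ties break only at second order).** Let $x,x'$ be tied, and let $Q$ be a closed ball containing both in its interior. Let $g_\theta$ be any architecture, with $\theta$ in a compact set, and put $w_\theta=g_\theta-f$. There is $C$ such that
$$|w_\theta(x)-w_\theta(x')|\le C\|w_\theta\|_{C^1(Q)}^2\qquad\text{for all }\theta .$$

*Proof.* It suffices to prove the bound near each $\theta_0$. If $w_{\theta_0}\not\equiv0$, the norm on the right is bounded below nearby, and the bound is immediate. So suppose $g_{\theta_0}=f$.

Let $x,x'$ be tied at $l$. At both points,
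$$\nabla^2f=DF_l^\top\,\nabla^2G_l\,DF_l .$$
This matrix is nonsingular by (c), so $DF_l$ is invertible there. Split $g_\theta=\tilde G_\theta\circ\tilde F_\theta$ at the location given by Lemma 6. Then $\tilde F_{\theta_0}$ is a local diffeomorphism at $x$ and at $x'$, and sends both to the same point. Since $g_{\theta_0}=f$, this point is a nondegenerate critical point of $\tilde G_{\theta_0}$.

By the implicit function theorem, for $\theta$ near $\theta_0$ this critical point persists. So do two preimages of it under $\tilde F_\theta$, which we call $x_\theta$ and $x'_\theta$, and which tend to $x$ and $x'$ as $\theta\to\theta_0$. Thus
$$\nabla g_\theta(x_\theta)=\nabla g_\theta(x'_\theta)=0,\qquad g_\theta(x_\theta)=g_\theta(x'_\theta).$$
Nondegeneracy at $x$ gives
$$|x_\theta-x|\le C|\nabla f(x_\theta)|=C|\nabla w_\theta(x_\theta)| .$$
Taylor expansion at $x_\theta$ then yields $|g_\theta(x)-g_\theta(x_\theta)|\le C'\|w_\theta\|^2_{C^1(Q)}$. The same holds at $x'$. Since $f(x)=f(x')$, the two bounds prove the lemma. ∎

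## Appendix C: Proof of the Global Certificate Theorem

The class $\mathcal F_n$ comprises finitely many architectures, each with at most $P(n)$ parameters. Apply Lemma 3 to $w_\theta=g_\theta-f$ for each architecture and each integer bound on $|a_0|$. Fix inputs outside the resulting null set, and a ball $Q$ containing all inputs in its interior.

For tied inputs $x,x'$, we claim that
$$|w(x)-w(x')|\le C\|w\|_S^2\qquad\text{for all }w=g-f,\ g\in\mathcal F_n. \tag{2}$$
The left side is bounded over $\mathcal F_n$, and $\|w\|_S\ge1$ once the output bias of $g$ is large enough in absolute value. For bounded biases, (2) follows from Lemmas 7 and 3.

The score $\mathcal V$ is a seminorm in $\rho$. By Lemma 5, its kernel $\mathcal N$ is spanned by the differences of indicator vectors of tied inputs. Hence (2) gives a constant $C_0\geq 1$ with
$$|\langle\rho^0,w\rangle_S|\le C_0\|\rho^0\|_S\|w\|_S^2\qquad\text{for all }\rho^0\in\mathcal N .$$
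Set $\varepsilon_0=1/(4C_0)$. Write $\rho=\rho^0+\rho^1$, with $\rho^0\in\mathcal N$ and $\rho^1\perp\mathcal N$. If $\|\rho\|_S\le\varepsilon_0$, then
$$\mathcal L_S(g)-\mathcal L_S(f)=\|w\|_S^2-2\langle\rho,w\rangle_S\ \ge\ \tfrac12\|w\|_S^2-2\|\rho^1\|_S\|w\|_S\ \ge\ -2\|\rho^1\|_S^2 . \tag{3}$$
The seminorms $\|\rho^1\|_S$ and $\mathcal V$ on $\mathbb R^M$ have the same kernel, so they are equivalent. This proves the upper bound in (1).

For the lower bound, use Lemma 1 to choose at each location finitely many neurons that span all functions on the distinct states. Insert any one of them as a block with output weight $v$. The gradients of the loss in $v$ at $v=0$ are linear in $\rho$, and they all vanish exactly when $\mathcal V=0$. So one of them has norm at least $c'\mathcal V$. The Hessians in $v$ are uniformly bounded for $|v|\le1$ and $\|\rho\|_S\le1$. A gradient step with a small fixed step size therefore stays in $\mathcal F_n$ and gains at least $c\mathcal V^2$.

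Items 1 and 3 are equivalent by (1), and items 1 and 2 by Lemma 5. If $\mathcal V=0$, then $\rho^1=0$, so by (3) every minimizer agrees with $f$ on the sample. By Lemma 3 it equals $f$ everywhere. Thus item 1 implies item 4, which implies item 3. ∎

## Appendix D: Proof of the Plateau Theorem

**The checkpoint.** Let $r=2N-1$, let $e_1$ be the first basis vector, and write $x^{(1)}=e_1\cdot x$. Take
$$T_1(x)=x-4\sigma(x^{(1)})\,e_1,$$
padded to width $r$ with zero neurons. For each of our activations, $\sigma(t)/t$ has positive derivative on $(-\infty,0)$ and rises from $0$ to a limit of at least $1/2$. So $t-4\sigma(t)$ has simple zeros at $0$ and at some $\tau<0$. Thus $T_1$ sends both $0$ and $\tau e_1$ to $0$, with invertible derivative at each.

For the second block and the head, let $s=-\operatorname{sign}\sigma''(1)\neq0$, and take
$$u_j=\big(1,\tfrac jr,\dots,(\tfrac jr)^{N-1}\big),\quad b_j=1,\quad v_j=-\frac{e_1}{r\sigma'(1)},\quad a=\frac sr\sum_ju_j,\quad a_0=0 .$$
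Then
$$G_1(z)=\frac sr\sum_j\Big(u_j\cdot z-\frac{\sigma(u_j\cdot z+1)}{\sigma'(1)}\Big)$$
has zero gradient and positive definite Hessian at $0$. Since $\sigma'(1)>0.4$, all weights have absolute value at most $4$.

By the implicit function theorem, every network in a small neighborhood of these weights has two distinct nondegenerate local minima $x_+,x_-$ that are tied at location $1$. By Lemma 4, almost every such network satisfies Assumption 1. Fix one and call it $f$.

**Items 1 and 2.** The residual is supported on $x_\pm$, whose states at locations $0$ and $1$ are critical. It sums to zero on this tied pair, so Lemma 5 gives item 1. We have $n_-\ge4N-1$ and $P(n_-)+1\le M-2$. Theorem 1 with $n=n_-$ gives item 2, because $f\in\mathcal F_n\subseteq\mathcal F_{n_-}$ throughout the stated range.

**Item 3.** Let $k=\lceil(M-2)/N\rceil+2$. We first choose neurons $\psi_1,\dots,\psi_k$, with inner weights in $[-1,1]$, such that the $Nk$ functions $\psi_j\,\partial_if$ are linearly independent.

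The functions $\partial_if$ are independent because $\nabla^2f(x_+)$ is nonsingular. Let $W$ be the span of the products chosen so far. Consider the Gram determinant, in $L^2$ of the unit ball, of a basis of $W$ together with the functions $\sigma(u\cdot x+b)\,\partial_if$. It is analytic in $(u,b)$.

Take $(u,b)=(te_1,0)$ and let $t\to\infty$. After rescaling, the neuron tends in $L^2$ to $\chi=\operatorname{sign}x^{(1)}$ or $\chi=\max(x^{(1)},0)$. If $h$ is analytic and $\chi h\in W$, comparing the two half-balls gives $h=0$. So the limiting determinant is nonzero, and almost every $(u,b)$ is a valid next choice. By Lemma 1, we can also make the matrix $(\psi_j(x_\pm))_{j=1,2}$ invertible.

Give these neurons output weights $V=(v_1,\dots,v_k)$ and group them into blocks in the prescribed way. Let $H_V$ be the composition of these blocks. Then
$$H_V(x)=x+\sum_jv_j\psi_j(x)+O(|V|^2).$$
The $2N$ coordinates of $\sum_jv_j\psi_j(x_\pm)$ are independent linear functionals of $V$. By our choice of neurons, the functionals $V\mapsto\sum_j\psi_j(x)\nabla f(x)\cdot v_j$ span the whole dual space as $x$ varies. Since $2N+M-2\le Nk$, some $M-2$ of them extend the first $2N$ to an independent family. By analyticity, almost every $x_1,\dots,x_{M-2}$ does so. For these inputs,
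$$V\mapsto\big(H_V(x_+),\,H_V(x_-),\,f(H_V(x_1)),\dots,f(H_V(x_{M-2}))\big)$$
is a submersion at $V=0$.

Since $x_+$ is a strict local minimum, there are points $x^\varepsilon\to x_+$ with $f(x^\varepsilon)=f(x_+)+2\varepsilon$. For small $\varepsilon$ we can therefore find a small $V$ with
$$H_V(x_+)=x^\varepsilon,\qquad H_V(x_-)=x_-,\qquad f(H_V(x_i))=f(x_i)+\varepsilon\quad(i\le M-2).$$
The network $f\circ H_V-\varepsilon$ fits every label, and its size is $4N-2+k=n_+$. ∎

## Appendix E: Proof of the Limits on Plateaus

Let $f$ be the network to be improved. In items 1 and 3 it is a minimizer over $\mathcal F_n$.

If $f$ is constant, Lemma 1 gives a neuron $\psi$ correlated with the residual. One of $x^{(1)}$ and $x^{(1)}+\psi$ is then also correlated with it. Adding a small multiple of that function to the constant gives a better network of size at most one. So assume $f$ is nonconstant. Then every $G_l$ is nonconstant.

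**Item 1.** At each location, group the inputs by state, and let $s_C$ be the sum of the residuals in a group $C$. Some $s_C$ is nonzero at location $0$. Let $l$ be the last location where this happens. If $l=L$, append an empty block.

We claim that some group $C$ at $l$, with state $\zeta$ at $l+1$, admits arbitrarily small vectors $\Delta$ such that
$$\delta=G_{l+1}(\zeta+\Delta)-G_{l+1}(\zeta)\quad\text{satisfies}\quad s_C\,\delta>0 .$$
If $l=L$, this holds because $G_{l+1}$ is affine and nonconstant. Otherwise, take any group with $s_C\neq0$, and let $\zeta$ be its next state. The sums of the groups merging at $\zeta$ add to zero, so both signs occur among them. The analytic function $G_{l+1}$ is nonconstant near $\zeta$, so one of the two signs works.

By Lemma 1, a combination of at most $M$ neurons equals the indicator of $C$ on the states at $l$. Add this combination, multiplied by $\Delta$, to block $l+1$. For small $\Delta$ the weight bound holds, and the loss changes by $(|C|\delta^2-2s_C\delta)/M<0$.

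**Item 2.** Fix $C$ and $\Delta$ as above, and choose a direction that separates the distinct states at $l$. Along it, two steep tanh neurons approximate a narrow window. Three rescaled steep SiLU or GELU neurons approximate a narrow hat. Either approximates the indicator of $C$ on the states arbitrarily well, so the strict decrease persists.

**Item 3.** Let $\bar\rho(x)=\mathbb E[y\mid x]-f(x)$, and suppose it is nonzero with positive probability. Since $f$ is analytic and nonconstant, $\nabla f\ne0$ almost everywhere. By Lemma 1, some neuron $\psi$ with inner weights in $[-1,1]$ has $\mathbb E[\bar\rho\,\psi\,\nabla f]\ne0$. Inserting it at the input lowers the risk to first order. ∎
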